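# Stable Bayesian Optimisation via Optimal Stability Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is $(A,B)$-stable at a point if input perturbations of size at most $B$ change its value by at most $A$. The key theorem of Shilton et al. places the stable set between two sets computed from $O(n^p)$ derivatives per point in dimension $n$, with thresholds that differ by twice a Taylor remainder. We show that both inclusions can fail, and we replace that theorem by an optimal one. For every completely monotone isotropic kernel and every $B$, the infimum of the threshold gaps attainable from $O(n^p)$ exact data is an explicit number that does not depend on $n$. It is at most half of any gap obtained from a Taylor remainder bound, and it tends to zero with $p$ even for non-differentiable kernels. For $p\ge3$ we attain the same gap from $O(n^p)$ noisy function values, while any smaller gap requires $\Omega(n^{p+1})$. The method also gives an optimiser whose recommendation is certified stable and whose simple regret is optimal for its budget.

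## 1 Introduction

An optimised recipe is useful only if it survives the small errors made in following it. An experimenter therefore wants a guarantee that input errors of size $B$ move the output by no more than $A$. With many inputs this is hard to check, because a grid on the ball of perturbations has exponentially many points.

Shilton et al. [1] proposed a surrogate. A point is $\mu_{1:p}$-stable if $\frac{B^q}{q!}\|\nabla^{\otimes q}f(x)\|\le\mu$ for $1\le q\le p$. Their Theorem 2 asserts that

$$\mathbb S_{\mu^-_{1:p}}\subseteq\mathbb S_{(A,B)}\subseteq\mathbb S_{\mu^+_{1:p}},\qquad \mu^\pm=A\pm U_p(B),\tag{1}$$

where $U_p(B)\le A$ bounds the Taylor remainder of order $p$. The quality of such a statement is measured by its *width* $\mu^+-\mu^-=2U_p(B)$, and its cost by the $O(n^p)$ numbers it reads at each point.

We determine the best width available at this cost, and show that for $p\ge 3$ noisy function values suffice to attain it. The method finds a bounded number of directions in which $f$ varies and averages $f$ over the others. Averaging cannot increase the variation, so the error is one-sided. The main technical step is a gradient ascent that finds such a direction from $O(n^p)$ noisy values, with no assumption of low rank or of a spectral gap.

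### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a tensor. For a symmetric tensor $H$ of order $j$, $H(a^i b^k)$ is its contraction with $i$ copies of $a$ and $k$ copies of $b$, and $H[a]=H(a^j)$. The tensor is *trace-free* if contracting any two of its indices gives zero.

Let $V\subseteq\mathbb R^n$ be a subspace. Write $z=u+r\theta$ with $u\in V$, $r\ge0$ and $\theta$ a unit vector in $V^\perp$. The *$V$-orbit* of $z$ is the sphere obtained by varying $\theta$, and $f_V(z)$ is the mean of $f$ over it. If $V=\mathbb R^n$, orbits are single points. Finally,

$$N_1(n)=n^2,\qquad N_2(n)=n^2\log^2n,\qquad N_p(n)=n^p\quad(p\ge3).$$

## 2 Background

Bayesian optimisation chooses experiments using a kernel model of the objective. We work in the usual worst-case setting, where the objective lies in the reproducing kernel Hilbert space (RKHS) $\mathbb H_K$ of the kernel $K$.

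### 2.1 Spherical Harmonics

We use the following standard facts [18]. Let $m\ge3$, and let $\theta,\theta'$ be unit vectors in $\mathbb R^m$, uniformly distributed when averaged. The spherical harmonics of degree $\ell$ form a space of dimension $d_\ell$, where $d_0=1$ and $d_\ell=\binom{m+\ell-2}{\ell}+\binom{m+\ell-3}{\ell-1}\ge m$ for $\ell\ge1$. These spaces are mutually orthogonal, and the projection of $\phi$ onto degree $\ell$ is

$$\phi_\ell(\theta)=\mathrm E_{\theta'}\big[d_\ell P_\ell(\theta\cdot\theta')\phi(\theta')\big].$$

Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. It satisfies $|P_\ell|\le1$ on $[-1,1]$ and

$$sP_\ell(s)=\tfrac{m-2+\ell}{m-2+2\ell}P_{\ell+1}(s)+\tfrac{\ell}{m-2+2\ell}P_{\ell-1}(s).$$

Induction gives

$$s^q=\sum_{\ell\le q}\alpha_{q\ell}P_\ell(s),\qquad\alpha_{q\ell}\ge0,\qquad\sum_\ell\alpha_{q\ell}=1,\qquad\alpha_{qq}\ge1-\frac{q(q-1)}{2m}.\tag{2}$$

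Each harmonic of degree $\ell$ is $H[\theta]$ for a trace-free symmetric tensor $H$ of order $\ell$. For $Z\sim\mathcal N(0,I_m)$, Wick's formula gives

$$\mathrm E\,H[Z]^2=\ell!\,\|H\|^2,\qquad\mathrm E\,H[\theta]^2=\frac{\ell!\,\|H\|^2}{m(m+2)\cdots(m+2\ell-2)}.\tag{3}$$

For $\|a\|<1$, the Poisson kernel $(1-\|a\|^2)/\|a-\theta\|^m$ is a probability density on the sphere. If $\phi$ is continuous and $\phi_j=H_j[\cdot]$, then the mean of $\phi$ under this density is the harmonic function $\sum_jH_j[a]$.

## 3 Problem Statement

We wish to certify stability at a given point, and then to maximise $f$ over stable points. We consider two kinds of data.

- **Exact data.** A deterministic procedure reads at most $T$ adaptively chosen bounded linear functionals of $f$. This covers the derivatives used in (1).
- **Noisy data.** A randomised procedure observes $f(x_t)+\epsilon_t$ at no more than $T$ adaptively chosen points, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

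Our procedures use $f$ only within distance $B$ of the points being assessed. Our lower bounds allow queries anywhere.

### 3.1 Assumptions

Throughout we assume:

1. $K(x,x')=\kappa(\frac12\|x-x'\|^2)$ on $\mathbb R^n$. The function $\kappa$ is continuous on $[0,\infty)$, completely monotone on $(0,\infty)$, non-constant and independent of $n$, with $\kappa(0)=1$.
2. $\|f\|_{\mathbb H_K}\le G$.

The bounds on the derivatives of $\kappa$ imposed in [1] are not needed. We also do not take $f$ to be positive or to be a Gaussian process draw.

By Bernstein's theorem, $\kappa(r)=\int e^{-tr}\,d\pi(t)$ for a probability measure $\pi\ne\delta_0$ on $[0,\infty)$. Define

$$c_q(r)=\int e^{-tr^2}\frac{(tr^2)^q}{q!}\,d\pi(t),\qquad\tau_p(r)^2=\sum_{q>p}c_q(r).$$

Thus $\tau_p(r)^2$ is a mixed Poisson tail. It is non-decreasing in $r$, and for $r>0$ it decreases strictly to zero in $p$. Equivalently,

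$$\tau_p(B)^2=\kappa(0)-\sum_{q=0}^p\frac{(-B^2)^q}{q!}\,\kappa^{(q)}(B^2).$$

| Kernel | $\tau_p(B)^2$ |
|---|---|
| RBF, $\kappa(r)=e^{-r/\gamma^2}$ | $\Pr\{\mathrm{Poisson}(B^2/\gamma^2)>p\}\le\frac{(B/\gamma)^{2p+2}}{(p+1)!}$ |
| Rational quadratic, $\kappa(r)=\frac{\gamma^2}{\gamma^2+2r}$ | $\big(\frac{2B^2}{\gamma^2+2B^2}\big)^{p+1}$ |
| Matérn, smoothness $\nu$, length-scale $\gamma$ | at most $\frac{(\nu B^2/\gamma^2)^\nu\,\Gamma(p+1-\nu)}{\Gamma(\nu+1)\,p!}=O(p^{-\nu})$, for $p+1>\nu$ |

*Table 1: Standard kernels (see Appendix D).*

### 3.2 Related Work

The closest work is [1]. Its remainder estimate requires $B$ to be smaller than a multiple of the length-scale and grows exponentially with the squared diameter of the domain. It also excludes the rational quadratic kernel and limits $p$ to the differentiability of $\kappa$. Worst-case errors of weighted Taylor approximation for the Gaussian kernel are studied in [17].

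Robust kernel optimisation with a max-min objective is analysed in [2, 3], and nearly tight rates for ordinary kernel bandits are given in [4, 5, 6]. These rates match only when the dimension is fixed. As $n$ grows, a confidence bound that is uniform over a ball pays a further factor $n$ in sample size. Theorem 4 shows that this loss is unavoidable for non-adaptive designs, including the maximum variance rule of [4], and that our method avoids it.

In high dimension, Huang et al. [7] optimise orthogonally decomposable tensors of degree $p$ and rank $k$ from $\tilde O(kn^p)$ samples. Rajaraman et al. [9] obtain $n^p$, up to logarithms, for ridge functions $(v\cdot x)^p$ with $p\ge2$. Rajaraman and Han [10] analyse stochastic gradient methods for single-index models. The gain of a factor $n$ from adaptivity is known in such structured models [7, 8, 9]. We obtain it on a whole RKHS ball, with no logarithms for $p\ge3$. A staircase in the exponent of $n$ is also known for the mean squared error of kernel regression [11].

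Several ingredients are borrowed. The subspace is built by the energy increment of weak regularity lemmas [12], in a form close to Schrijver's for polynomials [13]. The gradient estimator is that of [14]. The three regimes in $N_p$ parallel those of [15], and the separation of noise from drift follows the idea of [16]. The noisy lower bounds use the standard comparison with the zero function [3, 6] and a hidden direction [7, 9].

## 4 Stability: Certificates and Their Cost

In this section we define certificates, state the main theorem and describe the model behind it.

### 4.1 Defining Certificates

**Definition 1 (stability [1]).** Let $\omega(x)=\max_{\|h\|\le B}|f(x+h)-f(x)|$. The $(A,B)$-stable set is $\mathbb S_{(A,B)}=\{x:\omega(x)\le A\}$.

**Definition 2 (certificate).** A *certificate of width $w$* is a procedure that, given $x$, returns $\hat\omega(x)$ with

$$\hat\omega(x)\le\omega(x)\le\hat\omega(x)+w\tag{4}$$

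whenever $\|f\|_{\mathbb H_K}\le G$. With noisy data, (4) must hold at the given $x$ with probability at least $1-\beta$, where $0<\beta\le1/3$.

Writing $\hat{\mathbb S}_\mu=\{x:\hat\omega(x)\le\mu\}$, condition (4) at all points says that

$$\hat{\mathbb S}_{A-w}\subseteq\mathbb S_{(A,B)}\subseteq\hat{\mathbb S}_A\qquad\text{for every }A.\tag{5}$$

This has the form of (1). A change of surrogate is necessary, for the following reason.

**Proposition 1.** *Each inclusion in (1) can fail for the RBF kernel with $p=2$.*

**Proof.** Take $\gamma=1$, $f(x)=e^{-\|x\|^2/2}$ and $B=1/4$. Third derivatives of $f$ along unit vectors are at most $2$ in modulus, so $U_2(B)=1/64$ is valid.

Let $n=1$, $x=1/8$ and $A=3/64$. Both $B|f'(x)|$ and $\frac{B^2}2|f''(x)|$ are below $\mu^-=1/32$. However, $f(1/8)-f(3/8)>0.06>A$.

Now let $n\ge3$, $x=0$ and $A=1/32$. Then $\omega(0)=1-e^{-1/32}<A$. However, $\frac{B^2}2\|\nabla^{\otimes2}f(0)\|=\sqrt n/32>3/64=\mu^+$. ∎

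The second example shows that a valid threshold $\mu^+$ for the derivative test must grow with $n$.

### 4.2 The Optimal Connection with $(A,B)$-Stability

**Theorem 2 (main theorem).** *Let $B>0$, $p\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\kappa,B,p,\varepsilon,\beta)$ such that, for every $n\ge2$:*

*(a) There is a certificate of width $G(\tau_p(B)+\varepsilon)$ using $Cn^p$ exact data. For the RBF kernel, the data can be the derivatives of order at most $p$ at no more than $C$ points.*

*(b) There is a certificate of the same width using $C(1+\sigma^2/G^2)N_p(n)$ noisy data.*

*Conversely, let $p\ge0$, $n\ge2$ and $\vartheta=(2p+1)!!/n^{p+1}$.*

*(c) Every certificate using $T$ exact data has width at least $G\tau_p(B)(1-\sqrt{T\vartheta})$.*

*(d) Every certificate of width less than $G\tau_p(B)$ needs at least $4\sigma^2/(9G^2\vartheta)$ noisy data.*

**Proof.** Parts (a) and (b) are deduced from Theorem 3 in Section 4.3. Parts (c) and (d) are proved in Appendix C. ∎

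Fix all parameters except $n$, and suppose that $G\tau_p(B)<w<G\tau_{p-1}(B)$. Then **the cost of width $w$ is $\Theta(n^p)$**. This holds for every $p\ge1$ with exact data, and for every $p\ge3$ with noisy data. We note also:

- Every Taylor remainder bound valid on the RKHS ball satisfies $U_p(B)\ge G\tau_p(B)$ (Appendix C). Up to $G\varepsilon$, our width is therefore at most half the width in (1), however well the remainder is estimated.
- The explicit remainder bound in [1, Theorem 3] is not valid for large $n$. It tends to zero as $n\to\infty$ with the diameter fixed, whereas the remainder of $e^{-\|x\|^2/2}$ at the origin does not depend on $n$.
- Since $\tau_p(B)\to0$, every fixed positive width has cost polynomial in $n$. This holds for all $B$ and all kernels in Table 1, including Matérn $1/2$.

### 4.3 Quantifying Stability

The certificate is read from an averaged model of $f$.

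**Theorem 3.** *Let $R>0$, $p\ge1$, $\varepsilon\in(0,1)$ and $n\ge2$. From the data allowed in Theorem 2(a) or (b), with $R$ in place of $B$, one can compute a subspace $V$ and a function $\hat f$ on $\{\|z\|\le R\}$ with the following properties. The function $\hat f$ takes finitely many values and is constant on $V$-orbits. Either $V=\mathbb R^n$ or $\dim V^\perp\ge1/(\beta\varepsilon^2)$. Finally,*

$$|\hat f(z)-f_V(z)|\le G\varepsilon,\qquad|f(z)-f_V(z)|\le G\big(\tau_p(\|z\|)+\varepsilon\big)\qquad\text{for all }\|z\|\le R.\tag{6}$$

*With noisy data, (6) holds with probability at least $1-\beta$.*

**Proof.** The complete proof is in Appendices A and B. We test the harmonics of degrees $1,\dots,p$ of $f$ on finitely many orbits. A large harmonic supplies a new direction for $V$, and the norm bound limits how often this can happen. Once all these harmonics are small, the remaining ones contribute at most $G\tau_p$. ∎

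**Proof of Theorem 2(a), (b).** By translation, take $x=0$. Apply Theorem 3 with $R=B$ and accuracy $\varepsilon/5$. Let $\omega_V=\max_{\|z\|\le B}|f_V(z)-f(0)|$. The ball is a union of orbits, so averaging gives $\omega_V\le\omega(0)$. By (6),

$$\omega(0)\le\omega_V+G(\tau_p(B)+\varepsilon/5).$$

Set $\hat\omega(0)=\max_{\|z\|\le B}|\hat f(z)-\hat f(0)|-2G\varepsilon/5$. Since $f_V(0)=f(0)$, (6) also gives $\omega_V-4G\varepsilon/5\le\hat\omega(0)\le\omega_V$. These inequalities imply (4). ∎

## 5 Stable Bayesian Optimisation

Let $\mathbb X=\{x:\|x\|\le R\}$. A single model of $f$ gives certificates on all of $\mathbb X$ and a recommendation.

> **Algorithm 1.** Input: $A,B,p,\varepsilon,\beta$. Put $w=G(4\tau_p(R+B)+\varepsilon)$.
>
> 1. Compute $(V,\hat f)$ by Theorem 3, with radius $R+B$, accuracy $\varepsilon/8$ and failure probability $\beta/2$.
> 2. Set $\hat\omega(x)=\max_{\|h\|\le B}|\hat f(x+h)-\hat f(x)|-w/2$.
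> 3. Choose $x'$ maximising $\hat f$ on $\mathbb X\cap\hat{\mathbb S}_{A-w}$. If this set is empty, stop.
> 4. Recommend a uniformly random point $\hat x$ of the $V$-orbit of $x'$.

**Theorem 4.** *(a) Algorithm 1 uses at most $C(1+\sigma^2/G^2)N_p(n)$ noisy data, with $C$ independent of $n$. With probability at least $1-\beta$, (5) holds throughout $\mathbb X$ and, provided $\mathbb X\cap\mathbb S_{(A-w,B)}\ne\emptyset$,*

$$\hat x\in\mathbb X\cap\mathbb S_{(A,B)},\qquad f(\hat x)\ge\max_{\mathbb X\cap\mathbb S_{(A-w,B)}}f-G(\tau_p(R)+\varepsilon).$$

*(b) Fix $p\ge0$ and $a\in(0,1)$. Consider the functions in the RKHS ball for which all of $\mathbb X$ is $(2G\tau_p(R+B),B)$-stable. Suppose that for each of them a procedure returns $\hat x\in\mathbb X$ with*

$$f(\hat x)\ge\max_{\mathbb X}f-(1-a)G\tau_p(R)$$

*with probability at least $2/3$. Then it uses $\Omega(\sigma^2n^{p+1}/G^2)$ noisy data as $n\to\infty$. If its query points do not depend on the observations, it uses $\Omega(\sigma^2n^{p+2}/G^2)$.*

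**Proof.** Scale so that $G=1$, and suppose that (6) holds. Then $|\hat f-f|\le w/4$ on the ball of radius $R+B$, which gives (4) on $\mathbb X$. The function $\hat\omega$ is constant on orbits, so $\hat x\in\hat{\mathbb S}_{A-w}\subseteq\mathbb S_{(A,B)}$.

If $V=\mathbb R^n$, then $f(\hat x)=f_V(x')$. Otherwise Lemma 5(ii) below bounds the variance of $f$ on an orbit by $1/\dim V^\perp$. By Chebyshev's inequality, $f(\hat x)\ge f_V(x')-\varepsilon/8$ with probability at least $1-\beta/2$. Every $x^*\in\mathbb X\cap\mathbb S_{(A-w,B)}$ is eligible in step 3, so

$$f(\hat x)\ge\hat f(x')-\varepsilon/4\ge\hat f(x^*)-\varepsilon/4\ge f(x^*)-\tau_p(R)-\varepsilon/2.$$

Part (b) is proved in Appendix C. ∎

Taking $A=\infty$ gives a result for ordinary kernel optimisation. For $p\ge3$, a fixed simple regret strictly between $G\tau_p(R)$ and $G\tau_{p-1}(R)$ costs $\Theta(n^p)$ evaluations, while non-adaptive designs need $\Omega(n^{p+1})$.

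## 6 Conclusions

The optimal width of a stability certificate of cost $O(n^p)$ is $G\tau_p(B)$. For $p\ge3$, noisy function values achieve it at the same order of cost as exact linear data.

Some questions remain. With noisy data the bounds do not match for $p=1$ ($n$ against $n^2$) or for $p=2$ ($n^2$ against $n^2\log^2n$). We do not claim that the simultaneous width $w$ in Algorithm 1 is optimal. Our constants are at least exponential in a power of $1/\varepsilon$, so the results settle the dependence on dimension without giving a practical budget.

## Appendix A. Proof of Theorem 3

In Appendices A and B we scale so that $G=1$. By averaging $\lceil\sigma^2\rceil$ repeats of each evaluation, we may also assume $\sigma\le1$.

### A.1 Preliminary Results

Fix $V$ with $m=\dim V^\perp\ge3$, a point $u\in V$ and $r\ge0$. Put $\phi(\theta)=f(u+r\theta)$ on the unit sphere of $V^\perp$, and write $\phi_\ell=H_\ell[\cdot]$ for its harmonics. Then $|\phi|\le1$ and $\phi_0=f_V(u+r\theta)$.

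Let $\mathbb H_V\subseteq\mathbb H_K$ be the closed subspace of functions that are constant on $V$-orbits. Let $\mathcal E(V)\in[0,1]$ be the squared norm of the projection of $f$ onto $\mathbb H_V$.

**Lemma 5.** *For every unit vector $\theta\in V^\perp$:*

*(i) $|\phi(\theta)-\sum_{\ell\le p}\phi_\ell(\theta)|\le\tau_p(r)$.*

*(ii) $\|H_\ell\|\le2^{\ell/2}$ for all $\ell$, and $\operatorname{Var}\phi\le1/m$.*

*(iii) $\mathcal E(V+\mathbb R\theta)\ge\mathcal E(V)+\phi_\ell(\theta)^2$ for all $\ell\ge1$.*

**Proof.** Let $k_\theta=K(\cdot,u+r\theta)$ and $s=\theta\cdot\theta'$. By (2),

$$\langle k_\theta,k_{\theta'}\rangle=\kappa(r^2(1-s))=\sum_qc_q(r)s^q=\sum_\ell b_\ell P_\ell(s),$$

where $b_\ell=\sum_{q\ge\ell}c_q(r)\alpha_{q\ell}\ge0$. Hence $\sum_\ell b_\ell=1$ and $\sum_{\ell>p}b_\ell\le\tau_p(r)^2$.

Put $k_{\ell,\theta}=\mathrm E_{\theta'}[d_\ell P_\ell(\theta\cdot\theta')k_{\theta'}]$, so that $\phi_\ell(\theta)=\langle f,k_{\ell,\theta}\rangle$. The projection formula gives $\langle k_\theta,k_{\ell,\theta}\rangle=b_\ell$ and $\langle k_{j,\theta},k_{\ell,\theta}\rangle=b_\ell\mathbb 1(j=\ell)$. Therefore $k_\theta-\sum_{\ell\le p}k_{\ell,\theta}$ has squared norm $\sum_{\ell>p}b_\ell$. This proves (i).

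The function $g=\mathrm E[\phi_\ell(\theta)k_\theta]$ satisfies $\langle f,g\rangle=\mathrm E\phi_\ell^2$ and $\|g\|^2_{\mathbb H_K}=(b_\ell/d_\ell)\mathrm E\phi_\ell^2$. By Cauchy–Schwarz, $\mathrm E\phi_\ell^2\le b_\ell/d_\ell$. Summing over $\ell\ge1$ bounds the variance. Using (3) and $d_\ell\ge\binom{m+\ell-2}\ell$, we also get

$$\|H_\ell\|^2\le\prod_{i=0}^{\ell-1}\frac{m+2i}{m-1+i}\le2^\ell.$$

For (iii), let $V'=V+\mathbb R\theta$, so that $\mathbb H_V\subseteq\mathbb H_{V'}$. The function $k_{\ell,\theta}$ is invariant under orthogonal maps that fix $V'$ pointwise, so it belongs to $\mathbb H_{V'}$. It is orthogonal to $\mathbb H_V$, because a constant has no harmonic of degree $\ell\ge1$. Its norm is at most $1$. Bessel's inequality gives the claim. ∎

**Lemma 6.** *For the RBF kernel, the derivatives of $f$ of order at most $q$ at $u$ determine $\phi_q$ to uniform accuracy $r^2/(\gamma^2\sqrt m)$.*

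**Proof.** For every $\theta$, these derivatives determine the bounded functional

$$L_qf=e^{-r^2/(2\gamma^2)}\frac{r^q}{q!}\frac{d^q}{dt^q}\Big[e^{t^2/(2\gamma^2)}f(u+t\theta)\Big]_{t=0}.$$

Its representer is $\tilde k_q(z)=K(z,u)\,e^{-r^2/(2\gamma^2)}(r\,z\cdot\theta/\gamma^2)^q/q!$. Direct substitution gives $L_q\tilde k_q=c_q(r)$ and $\tilde k_q(u+r\theta')=c_q(r)(\theta\cdot\theta')^q$. Thus $\|\tilde k_q\|_{\mathbb H_K}^2=c_q(r)$ and $\langle\tilde k_q,k_{q,\theta}\rangle=c_q(r)\alpha_{qq}$. The $c_q(r)$ are Poisson probabilities with mean $r^2/\gamma^2$, so (2) gives

$$\sum_q\|\tilde k_q-k_{q,\theta}\|^2_{\mathbb H_K}=2\sum_qc_q(r)(1-\alpha_{qq})\le\frac1m\sum_qq(q-1)c_q(r)=\frac{r^4}{\gamma^4m}.\qquad∎$$

For $\delta\in(0,1)$, a *probe of degree $\ell$* returns either a unit vector $\theta\in V^\perp$ or the word "small". It is *correct* if $|\phi_\ell(\theta)|\ge\delta/4$ in the first case and $\max|\phi_\ell|\le\delta$ in the second.

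**Lemma 7.** *For $\ell\ge1$ and $\beta'\in(0,1)$, there is a probe that uses $C(\ell,\delta,\beta')N_\ell(m)$ noisy values of $\phi$ and is correct with probability at least $1-\beta'$.*

This is proved in Appendix B. With exact data, reading the $d_\ell\le n^\ell$ coefficients of $\phi_\ell$ gives a correct probe. An approximation of $\phi_\ell$ to uniform accuracy $\delta/4$ also suffices: return a maximiser of its modulus if the maximum is at least $\delta/2$, and "small" otherwise.

### A.2 Main Proof

Let $\delta=\varepsilon/(p+2)$. Choose $\iota>0$ with $2-2\kappa(\iota^2/2)\le\delta^2$. Then $|f(z)-f(z')|\le\delta$ whenever $\|z-z'\|\le\iota$.

Let $m_0\ge\max\{3,1/(\beta\varepsilon^2)\}$. For the RBF kernel, require also that $R^2/(\gamma^2\sqrt{m_0})\le\delta/4$. If $n\le m_0+16/\delta^2+1$, take $V=\mathbb R^n$ and estimate $f$ to accuracy $\delta$ on an $\iota$-net of the ball. The net has bounded size, so the theorem holds. From now on let $n$ be larger.

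Given $V$, use an orthonormal basis to regard pairs $(u,r)$ as points of $\mathbb R^{\dim V+1}$. The *grid* of $V$ consists of the points of the cubic lattice of spacing $\iota/\sqrt{\dim V+1}$ with $r\ge0$ and $\|u\|^2+r^2\le R^2$. Start from $V=\{0\}$ and proceed as follows.

1. Run the probes of degrees $1,\dots,p$ at every grid pair.
2. If some probe returns a vector $\theta$, replace $V$ by $V+\mathbb R\theta$ for one such vector. Return to step 1, unless now $\dim V>16/\delta^2$.
3. Estimate $\phi_0$ to accuracy $\delta$ at every grid pair. With noisy data, do this by averaging values at uniform points of the orbit.

The number of probes and estimates is bounded independently of $n$. With noisy data, Lemma 7, Chebyshev's inequality and a union bound make all of them correct with probability $1-\beta$, at cost $CN_p(n)$. With exact data the cost is $Cn^p$. For the RBF kernel, Lemma 6 supplies every probe and estimate from derivatives of order at most $p$ at the grid points $u$.

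Suppose that all probes and estimates are correct. By Lemma 5(iii), each enlargement raises $\mathcal E(V)$ by at least $\delta^2/16$. Hence $\dim V\le16/\delta^2$ throughout, and in the last round every probe returns "small". By Lemma 5(i), every final grid pair satisfies

$$\max_\theta|\phi(\theta)-\phi_0|\le\tau_p(r)+p\delta.$$

For $z=u+r\theta$ in the ball, round each coordinate of $(u,r)$ towards zero to obtain a grid pair $(u',r')$. Let $\hat f(z)$ be the estimate at that pair. Moving from $z$ to $u'+r'\theta$ changes $f$ by at most $\delta$. Averaging over $\theta$ shows that the same holds for $f_V$. Since $r'\le\|z\|$,

$$|\hat f(z)-f_V(z)|\le2\delta,\qquad|f(z)-f_V(z)|\le\tau_p(\|z\|)+(p+2)\delta.$$

This is (6). ∎

## Appendix B. Proof of Lemma 7

Identify $V^\perp$ with $\mathbb R^m$ and write $H=H_\ell$. Here $C,C_0,C_1,C_2$ denote constants that depend only on $\ell$.

**Step 1: removing the lower degrees.** Let $\Phi(a)=\sum_jH_j[a]$. By solving a Vandermonde system, choose $\nu_0,\dots,\nu_\ell$ with $\sum_i\nu_i(i/\ell)^j=\mathbb 1(j=\ell)$ for $0\le j\le\ell$. By Lemma 5(ii),

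$$\Psi(a):=\sum_{i=0}^\ell\nu_i\Phi(ia/\ell)=\sum_{j\ge\ell}F_j[a],\qquad F_\ell=H,\qquad\|F_j\|\le C2^{j/2},\tag{7}$$

and each $F_j$ is trace-free. The series may be differentiated termwise on $\|a\|\le1/2$.

Sample one point from the Poisson kernel at each $ia/\ell$, observe $\phi$ there, and combine the observations with weights $\nu_i$. We call the result a *sample of $\Psi(a)$*. It costs $\ell+1$ evaluations, has mean $\Psi(a)$, and has $2\ell$-th moment at most $C$.

Let $g$ be a uniform unit vector. Since $\Psi$ is harmonic, the divergence theorem and the mean value property give

$$\mathrm E[\Psi(a+g/4)\,g]=\nabla\Psi(a)/(4m)\qquad(\|a\|\le1/4).\tag{8}$$

**Step 2: the ascent.** Set

$$r_*=c\,\delta^2,\qquad\rho=c'\delta r_*,\qquad\lambda=\rho/\sqrt m,\qquad I=\int_\lambda^1r^{1-\ell}\,dr,$$

where $c,c'>0$ are sufficiently small constants depending only on $\ell$. The constants $C,C_i$ will not depend on $c$ or $c'$. Let $M$ be the least integer greater than $(2^{\ell+2}mI/(\delta\rho))^2$. For $\ell=1$, $\ell=2$ and $\ell\ge3$, the integral $I$ is at most $1$, $\log(1/\lambda)$ and $\lambda^{2-\ell}$ respectively. Hence $M=O_{\ell,\delta}(N_\ell(m))$.

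Start at $a_0=\lambda Z$ with $Z\sim\mathcal N(0,I_m)$. While $\|a_t\|<r_*$ and $t<M$, draw a uniform unit vector $g_t$ and a sample $Y_t$ of $\Psi(a_t+g_t/4)$, and set

$$a_{t+1}=a_t+\rho M^{-1/2}Y_tg_t.$$

On stopping, output $\hat\theta=a_t/\|a_t\|$. Put $Y_t=0$ from the stopping time onwards.

**Claim.** *If $H[v]\ge\delta$ for some unit vector $v$, then $\Pr\{H[\hat\theta]\ge\delta/2\}\ge\frac14e^{-1/r_*^2}$.*

It suffices to prove that the event has probability at least $1/2$ when $Z$ is instead drawn from $\mathcal N(v/r_*,I_m)$. The likelihood ratio of this law has second moment $e^{1/r_*^2}$, so Cauchy–Schwarz then gives the claim. Steps 3 to 5 use the shifted law.

Let $\mathrm E_t$ denote expectation given the history before $g_t$ is drawn. Put $\mu_t=\mathrm E_t[Y_tg_t]$ and $\xi_t=Y_tg_t-\mu_t$. Split $a_t=y_t+W_t$, where

$$y_0=\lambda v/r_*,\qquad W_0\sim\mathcal N(0,\lambda^2I_m),\qquad W_{t+1}=W_t+\rho M^{-1/2}\xi_t.$$

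By (8), before stopping we have

$$y_{t+1}=y_t+\eta\nabla\Psi(y_t+W_t),\qquad\eta=\frac\rho{4m\sqrt M}\le\lambda.$$

**Step 3: the noise.** The length of $W_t$ is of order $\rho$, but trace-free tensors see it only at the smaller scale $\lambda$. Precisely, let $F$ be a fixed trace-free symmetric tensor of order at least $i$, where $0\le i\le\ell$. We show that

$$\Big(\mathrm E\max_{t\le M}\|F(W_t^i)\|^2\Big)^{1/2}\le C\lambda^i\|F\|.\tag{9}$$

Applying (3) to each slice of $F$ gives $\mathrm E\|F(W_0^i)\|^2=i!\lambda^{2i}\|F\|^2$ and, for $k\le i$, $\mathrm E\|F(g^k)\|^2\le k!\,m^{-k}\|F\|^2$. Cauchy–Schwarz in each direction gives $\|\mu_t\|\le C/\sqrt m$. The moment bound on $Y_t$ holds conditionally on $g_t$ and the history. Expanding $\xi_t=Y_tg_t-\mu_t$ binomially therefore gives

$$\mathrm E_t\|F(\xi_t^k)\|^2\le Cm^{-k}\|F\|^2.\tag{10}$$

This remains true if $F$ depends on the history.

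We prove (9) by induction on $i$, the case $i=0$ being trivial. We have

$$F(W_t^i)=F(W_0^i)+\sum_{k=1}^i\binom ik\sum_{s<t}\Big(\frac\rho{\sqrt M}\Big)^kF(W_s^{i-k}\xi_s^k).$$

The tensor $F(W_s^{i-k})$ is trace-free. By (10) and the induction hypothesis, each term of the inner sum has $L^2$ norm at most $CM^{-k/2}\lambda^i\|F\|$. For $k=1$ these terms are martingale differences, so orthogonality and Doob's inequality bound the maximum of their partial sums by $C\lambda^i\|F\|$ in $L^2$. For $k\ge2$ the triangle inequality gives the same bound, since $M^{1-k/2}\le1$. This proves (9).

Doob's inequality also gives $\mathrm E\max_t\|W_t\|\le C\rho$. By (7) and (9), the variable

$$\rho^{-1}\max_t\|W_t\|+\sum_{j\ge\ell}\sum_{i=0}^\ell2^{-j}\lambda^{-i}\max_t\|F_j(W_t^i)\|$$

has mean at most $C$. By Markov's inequality, with probability at least $1/2$ we have, for all $t\le M$,

$$\|W_t\|\le C_0\rho,\qquad\|F_j(W_t^i)\|\le C_02^j\lambda^i\quad(0\le i\le\ell\le j).\tag{11}$$

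We work on this event. Choose $c,c'$ so that $C_0\rho\le r_*\le1/16$.

**Step 4: the drift.** Suppose that $\lambda\le r=\|y\|\le1/8$, and let $W=W_t$. Expand

$$\nabla\Psi(y+W)=\sum_{j\ge\ell}j\sum_{i=0}^{j-1}\binom{j-1}iF_j(W^iy^{j-1-i}).$$

The term $j=\ell$, $i=0$ is $\nabla H[y]$. By (11), the other terms with $j=\ell$ have total norm at most $C\lambda r^{\ell-2}$.

For $j>\ell$, apply (11) to $\min(i,\ell)$ copies of $W$ and bound the remaining vectors by their lengths. This gives

$$\|F_j(W^iy^{j-1-i})\|\le C_02^jr^\ell\,8^{-(j-1-\ell)}.$$

The binomial coefficients sum to $2^{j-1}$, and $\sum_jj4^j8^{-j}$ converges. Hence

$$\|\nabla\Psi(y+W)-\nabla H[y]\|\le C_1r^{\ell-1}(\lambda/r+r).\tag{12}$$

**Step 5: growth.** Let $\chi(y)=H[y]/\|y\|^\ell$, and put

$$r_t=\|y_t\|,\qquad\chi_t=\chi(y_t),\qquad e_t=\lambda/r_t+r_t,\qquad\zeta_t=\eta r_t^{\ell-2}.$$

We show by induction that $\chi_t\ge3\delta/4$ and $r_t\ge r_0=\lambda/r_*$, up to and including the stopping time. This holds at $t=0$, where $\chi_0\ge\delta$.

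Suppose that it holds up to time $t$ and that step $t$ is taken. Then $r_t\le\|a_t\|+\|W_t\|\le2r_*$, and so $\zeta_t\le\lambda/r_t\le e_t\le3r_*$. With $\hat y=y_t/r_t$, (12) gives

$$y_{t+1}/r_t=\hat y+\zeta_t\big(\nabla H[\hat y]+\Delta_t\big),\qquad\|\Delta_t\|\le C_1e_t.$$

For small $c$ this increment has length at most $1/2$. In particular $r_{t+1}\le2r_t\le4r_*$.

On the shell $1/2\le\|y\|\le2$, the gradients and Hessians of $\chi$ and of $\|\cdot\|$ are bounded by $C$ in operator norm. Euler's identity gives $\hat y\cdot\nabla H[\hat y]=\ell\chi_t$. The vector $\nabla\chi(\hat y)$ is the tangential part of $\nabla H[\hat y]$, so $\nabla\chi(\hat y)\cdot\nabla H[\hat y]\ge0$. Taylor's theorem, with $\zeta_t^2\le\zeta_te_t$, now gives

$$r_{t+1}/r_t\ge1+\zeta_t(\ell\chi_t-C_2e_t),\qquad\chi_{t+1}\ge\chi_t-C_2\zeta_te_t.$$

Take $c\le1/(48C_2)$. Then $C_2e_t\le\delta/4$, and the first inequality gives

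$$r_{t+1}-r_t\ge\tfrac\delta2\zeta_tr_t=\tfrac\delta2\eta\,r_t^{\ell-1}.\tag{13}$$

Use (13) to eliminate $\zeta_t$ from the second inequality. Since $r_{t+1}\le2r_t$,

$$\chi_t-\chi_{t+1}\le\frac{2C_2}\delta\Big(\frac\lambda{r_t^2}+1\Big)(r_{t+1}-r_t)\le\frac{2C_2}\delta\Big(\frac{2\lambda}{r_t}-\frac{2\lambda}{r_{t+1}}+r_{t+1}-r_t\Big).$$

The same bound holds at all earlier times, and it telescopes to

$$\chi_0-\chi_{t+1}\le\frac{2C_2}\delta(2r_*+4r_*)\le\frac\delta4.$$

Together with (13), this completes the induction.

By (13) and $r_{t+1}\le2r_t$, each step satisfies $\int_{r_t}^{r_{t+1}}r^{1-\ell}dr\ge2^{-\ell}\delta\eta$. These intervals lie in $[\lambda,1]$ and have disjoint interiors. The number of steps is therefore at most $2^\ell I/(\delta\eta)$, which is less than $M$ by the choice of $M$. So the ascent stops with $\|a_t\|\ge r_*$, and

$$\|\hat\theta-y_t/r_t\|\le2\|W_t\|/\|a_t\|\le2C_0c'\delta.$$

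The function $H[\cdot]$ is $\ell2^{\ell/2}$-Lipschitz on the unit ball. For small $c'$ it follows that $H[\hat\theta]\ge\chi_t-\delta/4\ge\delta/2$. This proves the claim.

**Step 6: the probe.** Run the ascent $\lceil4e^{1/r_*^2}\log(2/\beta')\rceil$ times for each of $\phi$ and $-\phi$. If $\max|\phi_\ell|>\delta$, then with probability at least $1-\beta'/2$ some output has $|H[\hat\theta]|\ge\delta/2$.

By (7), $|s^{-\ell}\Psi(s\theta)-H[\theta]|\le Cs$ for unit vectors $\theta$ and $0<s\le1/2$. Take $s$ to be a small multiple of $\delta$ and average $O_{\ell,\delta,\beta'}(1)$ samples of $\Psi(s\hat\theta)$. With probability at least $1-\beta'/2$, this estimates $H[\hat\theta]$ to accuracy $\delta/8$ for every output. Return an output whose estimate has modulus at least $3\delta/8$ if there is one, and "small" otherwise. On these two events the probe is correct. ∎

## Appendix C. Proofs of the Lower Bounds

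### C.1 Preliminary Results

Expanding $e^{t\,x\cdot x'}$ in the Bernstein representation shows that both

$$K'(x,x')=\int e^{-t(\|x\|^2+\|x'\|^2)/2}\sum_{q>p}\frac{(t\,x\cdot x')^q}{q!}\,d\pi(t)$$

and $K-K'$ are positive semidefinite. By Aronszajn's inclusion theorem [19], the unit ball of $\mathbb H_{K'}$ lies in that of $\mathbb H_K$. Also $K'(x,x)=\tau_p(\|x\|)^2$, so every member of $\mathbb H_{K'}$ vanishes at $0$.

For $R>0$ and a unit vector $v$, let $f_v=K'(\cdot,Rv)/\tau_p(R)$. This is a unit vector of $\mathbb H_{K'}$. The series has non-negative coefficients, so for unit $\theta$,

$$|K'(r\theta,Rv)|\le|\theta\cdot v|^{p+1}K'(rv,Rv)\le|\theta\cdot v|^{p+1}\tau_p(r)\tau_p(R).$$

It follows that

$$f_v(Rv)=\tau_p(R),\qquad|f_v(r\theta)|\le|\theta\cdot v|^{p+1}\tau_p(r),\qquad|\langle f_v,f_{v'}\rangle_{K'}|\le|v\cdot v'|^{p+1}.\tag{14}$$

For uniform $v$ we have $\mathrm E(\theta\cdot v)^{2p+2}=(2p+1)!!/(n(n+2)\cdots(n+2p))\le\vartheta$.

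Fix a procedure using $T$ noisy data. Let $P$ be the joint law of a uniform $v$ and the transcript, including the output, when $f=Gf_v$. Let $P_0$ be the joint law when $f=0$. Under $P_0$ the queries are independent of $v$. The chain rule and (14) give

$$\mathrm{KL}(P_0\|P)=\frac{G^2}{2\sigma^2}\,\mathrm E_{P_0}\sum_tf_v(x_t)^2\le\frac{TG^2\vartheta}{2\sigma^2}.\tag{15}$$

For a non-adaptive design the queries are independent of $v$ under $P$ as well, so $\mathrm{KL}(P\|P_0)$ obeys the same bound.

### C.2 Main Proofs

**Proof of Theorem 2(c).** Take $R=B$ and $x=0$, and run the certificate on $f=0$. Its output satisfies $\hat\omega(0)\le0$. Restrict the functionals it reads to $\mathbb H_{K'}$, and let $Q$ be the orthogonal projection onto the span of their representers. Then $Q$ has rank at most $T$.

The operator $\Sigma=\mathrm E_v[f_v\otimes f_v]$ has squared Hilbert–Schmidt norm $\mathrm E\langle f_v,f_{v'}\rangle_{K'}^2\le\vartheta$, where $v,v'$ are independent. Hence

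$$\mathrm E_v\|Qf_v\|_{K'}^2=\operatorname{tr}(Q\Sigma)\le\sqrt{T\vartheta}.$$

Choose $v$ with $\|Qf_v\|_{K'}^2\le\sqrt{T\vartheta}$, and put $f=G(f_v-Qf_v)$. This function has norm at most $G$ and gives the same data as $0$, and hence the same output. Therefore

$$w\ge\omega(0)\ge f(Bv)=G\tau_p(B)\big(1-\|Qf_v\|^2_{K'}\big)\ge G\tau_p(B)\big(1-\sqrt{T\vartheta}\big).\qquad∎$$

**Proof of Theorem 2(d).** Take $R=B$ and $x=0$. For $f=Gf_v$ we have $\omega(0)\ge G\tau_p(B)>w$. The event $\{\hat\omega(0)>0\}$ therefore has probability at least $2/3$ under $P$ and at most $1/3$ under $P_0$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P)\ge2/9$, and (15) gives the result. ∎

The difficulty is not confined to nearly flat functions. For $0\le a<G$, the function $-aK(\cdot,0)$ has $\omega(0)=a(1-\kappa(B^2/2))$. It is orthogonal in $\mathbb H_K$ to every function vanishing at $0$. Adding it to all the instances above gives the same lower bounds at this level of variation, with $\sqrt{G^2-a^2}$ in place of $G$.

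**Proof that $U_p(B)\ge G\tau_p(B)$.** Suppose that $n\ge2$ and that the members of $\mathbb H_K$ are $p$ times continuously differentiable. Take $R=B$. By (14), $f_v(z)=O(\|z-z_0\|^{p+1})$ near every non-zero $z_0\perp v$. All derivatives of order at most $p$ therefore vanish at such points, and by continuity they vanish at $0$. So the Taylor remainder of $Gf_v$ about $0$, evaluated at $Bv$, equals $G\tau_p(B)$. ∎

**Proof of Theorem 4(b).** By (14), $|Gf_v|\le G\tau_p(R+B)$ within distance $B$ of $\mathbb X$. Thus $Gf_v$ belongs to the stated class, and its maximum on $\mathbb X$ is $G\tau_p(R)$.

Success means that $f_v(\hat x)\ge a\tau_p(R)$. By (14), this implies the event

$$D=\{\hat x\ne0,\ |\hat x\cdot v|\ge a\|\hat x\|\}.$$

So $P(D)\ge2/3$. The standard spherical cap bound gives $P_0(D)\le2e^{-na^2/2}$. For large $n$, Pinsker's inequality and (15) give $T\ge4\sigma^2/(9G^2\vartheta)$.

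For a non-adaptive design, the data processing inequality gives

$$\frac{TG^2\vartheta}{2\sigma^2}\ge\mathrm{KL}(P\|P_0)\ge P(D)\log\frac1{P_0(D)}-\log2\ge\frac{na^2}3-2\log2.\qquad∎$$

## Appendix D. Standard Isotropic Kernels

For the RBF kernel, $\pi$ is the point mass at $\gamma^{-2}$. The bound in Table 1 is Markov's inequality applied to the factorial moment of order $p+1$.

For the rational quadratic kernel, differentiation gives $c_q(B)=\gamma^2(2B^2)^q/(\gamma^2+2B^2)^{q+1}$. Summing the geometric tail gives the entry.

For the Matérn kernel, let $X_\nu$ and $X_{p+1}$ be independent gamma variables with unit scale and the indicated shapes. The integral formula for the modified Bessel function gives $\kappa(r)=\mathrm E\exp(-\nu r/(\gamma^2X_\nu))$. Since $\Pr\{\mathrm{Poisson}(s)>p\}=\Pr\{X_{p+1}\le s\}$,

$$\tau_p(B)^2=\Pr\{X_\nu X_{p+1}\le\nu B^2/\gamma^2\}.$$

The entry follows from $\Pr\{X_\nu\le s\}\le s^\nu/\Gamma(\nu+1)$ and $\mathrm EX_{p+1}^{-\nu}=\Gamma(p+1-\nu)/p!$.
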